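# Minimax Deep Spectrum Cartography: Completing Radio Map Tensors at the Optimal Rate for Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Spectrum cartography* (SC) estimates a space–frequency power map from the spectra recorded by a few sensors. In deep SC, the map is a sum of $R$ emitter components whose spatial patterns come from a neural generator with latent dimension $D$. For $n$ sensors and $K$ frequency bins, the recoverability theorem of Shrestha, Fu and Hong bounds the root mean squared error by a term of order $(R(K+D)/n)^{1/4}$, the full noise level, and an inflated representation error. This work determines the best possible rate. Let $B$ be the model's peak amplitude, and let $H$, which is $D$ times a logarithm, be the entropy of one emitter. Under Gaussian noise of any variance $\sigma^2\ge0$, a new estimator attains mean squared error of order

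$$\frac{B^2H}{n}+\min\{Rs^2,\;Bs,\;B^2\},\qquad s^2=\frac{\sigma^2(K+H)}{nK}.$$

A lower bound matches this up to an absolute constant whenever the generator's Lipschitz bound is polynomially large. The original least squares criterion is shown to attain the same rate up to one logarithm, and to satisfy an oracle inequality with leading constant one. With many emitters, this logarithm is proved unavoidable for that criterion.

## I. Introduction

Wireless networks use maps of received power to share spectrum and manage interference. Sensors can be placed at only a small fraction of the locations in a region, so most of the map must be inferred. A basic design question is how many sensors a given accuracy requires.

Any answer depends on a model of propagation. The work in [2] used low-rank spatial patterns. To handle heavy shadowing, Shrestha, Fu and Hong [1] described each emitter's pattern by a learned generator and proved recoverability for a least squares criterion. Later work treated quantized measurements [3], untrained networks [4] and diffusion priors [5].

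These guarantees leave the optimal accuracy undetermined. The bound in [1] charges for all $R(K+D)$ parameters, although each sensor returns $K$ numbers. It decays as $n^{-1/4}$, and it shows no benefit from averaging noise. I know of no matching upper and lower bounds for this model.

**Contributions.** The results are as follows.

- **Sharper Recoverability for the Same Criterion.** Under the assumptions of [1], the sampling error improves from $(R(K+D)/n)^{1/4}$ to $(D/n)^{1/2}$, up to logarithms. The coefficient of the representation error drops from $\sqrt{IJ/n}$ to one on an $I\times J$ grid, and random noise averages out (Theorem 1).
- **A Limit of Least Squares.** Theorem 1 contains a factor $\log(en/H)$. With many emitters, some optimal solutions of the criterion incur this factor (Theorem 2).
- **The Minimax Rate.** A refined estimator removes the factor. Its error is optimal jointly in the number of sensors, emitters and bins, the entropy, and the noise level (Theorem 3, the main result).

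**Notation.** A location is $x\in[I]\times[J]$. The fiber of $X\in\mathbb R^{I\times J\times K}$ at $x$ is $X(x)\in\mathbb R^K$, and $(S\circ c)(x)=S(x)c$. The largest absolute entry is $\|X\|_\infty$. For a set $\Gamma$ of locations,

$$\|X\|_\Gamma^2=\frac1{|\Gamma|K}\sum_{x\in\Gamma}\|X(x)\|_2^2 .$$

The subscript is dropped for the whole grid, so $\|X\|=\|X\|_{\rm F}/\sqrt{IJK}$. Scalar functions use these norms with $K=1$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. Logarithms are natural.

## II. Problem Statement and Background

### A. Problem Setup and Signal Model

Emitter $r$ has a *spatial loss function* (SLF) $S_r\in\mathbb R^{I\times J}$ and a *power spectral density* (PSD) $c_r\in\mathbb R^K$. The model is that of [1].

**Assumption 1 (Generator).** On the ball $\{z\in\mathbb R^D:\|z\|_2\le q\}$, the generator is $g(z)={\rm mat}(\zeta_L(A_L\cdots\zeta_1(A_1z)))$. Each activation $\zeta_\ell$ acts entrywise and is $\phi_\ell$-Lipschitz, and $\prod_\ell\phi_\ell\|A_\ell\|_2\le P$.

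**Definition 1 (Solution Set).** Let $\mathcal G$ be the set of outputs of $g$ with Frobenius norm at most $\beta$, assumed nonempty. Let $b>0$ bound their absolute entries. Define

$$\mathcal X=\Big\{\sum_{r=1}^RS_r\circ c_r:\ S_r\in\mathcal G,\ \|c_r\|_2\le\alpha\Big\},\qquad B=\frac{R\alpha b}{\sqrt K},\qquad H=D\log\Big(4+\frac{8Pq}b\Big).$$

One can always take $b=\beta$, as [1] does. A sigmoid output layer allows $b=1$. All results below also hold if the constraint $c_r\ge0$ is added.

**Assumption 2 (Sampling).** The sensor set $\Omega$ is a uniformly random set of $n$ locations, with $H\le n\le IJ/2$.

Assumptions 1 and 2 are in force throughout. The sensors observe the fibers of $Y=X_\natural+N$ on $\Omega$. The true map $X_\natural$ is deterministic and need not lie in $\mathcal X$. Its representation error is

$$\mathsf{Err}=\min_{X\in\mathcal X}\|X-X_\natural\|=\|\widetilde X-X_\natural\|,$$

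where $\widetilde X\in\mathcal X$ is a fixed minimizer. *Gaussian noise* means that $N$ has independent $\mathcal N(0,\sigma^2)$ entries and is independent of $\Omega$. In that case, put $s^2=\sigma^2(K+H)/(nK)$.

### B. Prior Art

The criterion of [1] is

$$X^\star\in\arg\min_{X\in\mathcal X}\|Y-X\|_\Omega. \tag{1}$$

For a fixed noise tensor, [1, Theorem 2] gives, with high probability,

$$\|X^\star-X_\natural\|\le\sqrt{\frac{IJ}n}\,\mathsf{Err}+\|N\|+\|N\|_\Omega+\widetilde O\Big(\sqrt\xi\,\Big(\frac{R(K+D)}n\Big)^{1/4}\Big). \tag{2}$$

Here $\sqrt\xi=\|X_\natural\|_\infty+\|N\|_\infty+R\alpha\beta/\sqrt K$, and $\widetilde O$ hides logarithms. The unquantized bound in [4] also decays as $n^{-1/4}$. The recent paper [5] summarizes the guarantees of [1], [3], [4] as requiring order $R(K+D)$ sensors. Its own guarantees concern posterior sampling for maps drawn from a prior.

Several parts of the present problem have known counterparts in regression. For noiseless scalar regression over a convex hull, rates that do not depend on the number of components follow from online learning and optimistic bounds [6], [7]. Noise terms of the form $\min\{Rs^2,Bs\}$ are familiar from aggregation and group sparsity [8]–[10]. Random-design aggregation bounds such as [11] treat the amplitude and the noise level as constants, so they do not separate the two effects.

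### C. Challenges

- **Complexity Challenge.** Covering $\mathcal X$ takes order $R(K+D)$ nats. Localizing the argument of [1] can improve the exponent of $n$, but it retains this cost.
- **Noise Challenge.** Passing to a convex hull removes that cost. However, it ignores the fact that only $R$ components are present, which is what makes weak noise cheap. An optimal estimator must use both structures without paying a logarithm to combine them.

## III. Recoverability of the Least Squares Criterion

The first step is to discretize a single emitter. For $l\ge0$, let $\mathcal G_l$ be a maximal subset of $\mathcal G$ whose pairwise Frobenius distances exceed $2^{-l}b$. Since $g$ is $P$-Lipschitz, comparing volumes in the latent ball gives $|\mathcal G_l|\le(1+2^{l+1}Pq/b)^D$. Hence

$$4|\mathcal G_0|\le e^H,\qquad\log|\mathcal G_l|\le(l+1)H. \tag{3}$$

Let $S^{(l)}$ be a nearest point to $S$ in $\mathcal G_l$. For $X\in\mathcal X$, fix a representation and let $\overline X=\sum_rS_r^{(0)}\circ c_r$. Then

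$$\|X-\overline X\|_{\rm F}\le R\alpha b,\qquad\|X-\overline X\|_\Gamma\le B/\sqrt{|\Gamma|}. \tag{4}$$

**Definition 2.** For a tensor $T$ and $u\ge0$, let

$$\mathsf{Gap}(T)=\sup_{X\in\mathcal X}\big|\,\|X-T\|_\Omega-\|X-T\|\,\big|,\qquad\Delta(u)=\sqrt{\frac{H\log(en/H)+u}n}.$$

The first lemma compares errors at the sensors with errors on the grid.

**Lemma 1.** Fix $T$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$:

$$\text{(a)}\quad\mathsf{Gap}(T)\lesssim(B+\|T\|_\infty)\,\Delta(\log(K/\delta)),$$

$$\text{(b)}\quad\sup_{X'\in\mathcal X}\mathsf{Gap}(X')\lesssim B\,\Delta(\log(1/\delta)).$$

The second lemma bounds the error at the sensors themselves.

**Lemma 2.** Fix a set $\Gamma$ with $n/2\le|\Gamma|\le n$, and let $X^\Gamma$ minimize $\|Y-X\|_\Gamma$ over $\mathcal X$. Under Gaussian noise,

$$\mathbb E\|X^\Gamma-\widetilde X\|_\Gamma^2\lesssim\|X_\natural-\widetilde X\|_\Gamma^2+\frac{B^2}n+\min\{Rs^2,Bs\}.$$

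The lemmas are proved in Appendices A and B. They give the following replacement for (2), proved in Appendix C.

**Theorem 1 (Recoverability).**

(a) Fix $X_\natural$ and $N$. With probability at least $1-\delta$, every solution of (1) satisfies

$$\|X^\star-X_\natural\|\le\mathsf{Err}+2\|N\|+C\,(B+\|Y\|_\infty)\sqrt{\frac{H\log(en/H)+\log(K/\delta)}n},$$

where $C$ is an absolute constant.

(b) Under Gaussian noise,

$$\mathbb E\|X^\star-X_\natural\|^2\lesssim\mathsf{Err}^2+\frac{B^2H}n\log\frac{en}H+\min\{Rs^2,Bs,B^2\}.$$

For $b\le\beta$, the prefactor $B+\|Y\|_\infty$ is at most the prefactor $\sqrt\xi$ in (2). The number of emitters enters the sampling error only through this amplitude.

Lower bounds require that the class of generators be rich enough. For example, if $Pq\ll b\sqrt{IJ}$, all SLFs nearly coincide on most of the grid. The following condition is used only in the lower bounds.

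**Assumption 3 (Richness).** $D\ge2$, $\beta\ge b\sqrt{IJ}$, and $Pq/b\ge144\min\{R,n\}^2IJ$.

**Theorem 2 (Limit of Least Squares).** Under Assumption 3, there are a two-layer generator and a map $X_\natural\in\mathcal X$, with nonnegative SLFs and PSDs, such that for $N=0$,

$$\mathbb E\max_{X^\star\text{ solving (1)}}\|X^\star-X_\natural\|^2\gtrsim\frac{B^2H}n\log\big(2\min\{R,n/H\}\big).$$

The proof is in Appendix F. Like Theorem 1, the theorem of [1] covers every optimal solution. For $R\ge\sqrt{n/H}$, Theorem 2 shows that no guarantee of this kind can improve the sampling term in Theorem 1(b) by more than a constant.

## IV. Performance-Enhanced Approach

### A. Algorithm Design

Theorem 2 concerns locations without sensors. At the sensors, Lemma 2 has no extra logarithm. This suggests using (1) only to denoise, and passing the denoised spectra to an online predictor.

The order of these operations matters. If all sensors were denoised together, early labels would depend on later locations, and the online argument would fail. The procedure therefore denoises sensor $t$ using only the first $t$ sensors.

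For $V=(v_S)_{S\in\mathcal G_0}$ with $v_S\in\mathbb R^K$, define

$$\Psi(V)=\log\sum_{S\in\mathcal G_0}\cosh\|v_S\|_2,\qquad F_V=R\alpha\sum_{S\in\mathcal G_0}S\circ\nabla_{v_S}\Psi(V).$$

**Algorithm 1 (Sequential Denoising and Prediction).**

1. Order $\Omega$ uniformly at random as $x_1,\dots,x_n$. Put $\Omega_t=\{x_1,\dots,x_t\}$, $\mathcal T=\{t:n/2<t\le n\}$ and $V=0$.
2. For each $t\in\mathcal T$, in increasing order:
   - Record $F_t=F_V$.
   - Compute the least squares fit $X^{\Omega_t}$ and put $y_t=X^{\Omega_t}(x_t)$. Break ties by a fixed measurable rule that ignores the order of the sensors.
   - For every $S$, update $v_S\leftarrow v_S-\dfrac{S(x_t)}{R\alpha b^2}\,(F_t(x_t)-y_t)$.
3. Output $\widehat X$, equal to $X^\Omega$ on $\Omega$ and to $|\mathcal T|^{-1}\sum_{t\in\mathcal T}F_t$ elsewhere.

The algorithm does not use $\sigma$.

### B. Recoverability Analysis

The update is a mirror descent step, and it does not amplify errors in its labels.

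**Lemma 3.** For every $X\in\mathcal X$ and arbitrary labels $y_t$,

$$\sum_{t\in\mathcal T}\|F_t(x_t)-\overline X(x_t)\|_2^2\le\sum_{t\in\mathcal T}\|y_t-\overline X(x_t)\|_2^2+2KB^2H.$$

This is a vector version of the filtering inequalities of Kivinen, Warmuth and Hassibi [12]. The use of $\cosh$ of a norm to avoid dependence on dimension goes back to Pinelis [13]. Combining Lemmas 2 and 3 through exchangeability gives the upper bound in the main theorem.

**Theorem 3 (Minimax Recoverability).** Assume Gaussian noise with any $\sigma\ge0$, and let

$$\mathfrak r=\frac{B^2H}n+\min\{Rs^2,Bs,B^2\}.$$

(a) For every generator and every $X_\natural$, Algorithm 1 satisfies

$$\mathbb E\|\widehat X-X_\natural\|^2\lesssim\mathsf{Err}^2+\mathfrak r.$$

(b) Under Assumption 3, there is a two-layer generator with outputs in $[0,b]^{I\times J}$ such that every estimator $\check X$ satisfies

$$\sup_{X_\natural\in\mathcal X}\mathbb E\|\check X-X_\natural\|^2\gtrsim\mathfrak r.$$

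This holds even if the estimator knows $g$ and $\sigma$ and the PSDs are nonnegative.

The proofs are in Appendices D and G. Within the stated assumptions, the number of sensors needed for mean squared error of order $\varepsilon B^2$, for small $\varepsilon$, is therefore

$$n\asymp\frac H\varepsilon+\frac{\sigma^2}{B^2}\Big(1+\frac HK\Big)\min\Big\{\frac R\varepsilon,\frac1{\varepsilon^2}\Big\}.$$

In comparison, (2) asks for order $R(K+D)/\varepsilon^2$ sensors even without noise. At a fixed peak signal-to-noise ratio $B/\sigma$, extra bins never increase the order of the sensor count. Extra emitters matter only through the noise, and their cost stops growing at $R\asymp1/\varepsilon$.

**Remark 1.** These are statistical guarantees. As in [1], they assume that (1) is solved globally. Algorithm 1 also stores a net whose size is exponential in $H$. The lower bounds are worst-case over generators, and a particular trained network may be easier.

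## V. Conclusion

The minimax error of deep SC was determined up to an absolute constant at every noise level, for generators with a polynomially large Lipschitz bound. The criterion of [1] is within one logarithm of this rate, and it can lose that logarithm when emitters are numerous. Two questions remain open here: the exact logarithmic factor for (1) when $R$ is smaller than every power of $n/H$, and whether the optimal rate can be attained efficiently.

## Appendix A: Proof of Lemma 1

The proof uses a scalar estimate of restricted isometry type. Splitting a vector by amplitude follows [14]–[16]. Charging all scales to one entropy potential is the entropic descent method of Burstein, Iosevich and Krause [17]. The form needed here is proved in full.

**Lemma 4.** Let $\mathcal D\subset[-1,1]^n$ have at most $e^H$ elements, where $1\le H\le n$. Let $\epsilon_i$ be independent uniform signs. With probability at least $1-e^{-u}$, all $f\in{\rm conv}\,\mathcal D$ satisfy

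$$\Big|\sum_i\epsilon_if_i^2\Big|\lesssim\|f\|_2\sqrt{H\log(en/H)+u}.$$

*Proof.* Let $\gamma_j=2^{-j}$ for $1\le j\le j_0=\lceil\log(en/H)\rceil$.

*Step 1: Descent.* For $v\in\mathbb R^n$, let $\mu(v)$ be the mean of $a\in\mathcal D$ under weights proportional to $e^{\langle v,a\rangle}$. Fix $f\in{\rm conv}\,\mathcal D$, and put $\Phi(v)=\log\sum_ae^{\langle v,a-f\rangle}$. Then $\Phi\ge0$, $\Phi(0)\le H$ and $\nabla\Phi=\mu(v)-f$. Also $\partial_i^2\Phi\le1$, since this derivative is the variance of $a_i$.

Start at $v=0$ and run phases $j=1,\dots,j_0$ without restarting. In phase $j$, while some $i$ has $|\mu_i(v)-f_i|>\gamma_j$, move $v_i$ by $\gamma_j$ against the sign of this difference. Each move lowers $\Phi$ by at least $\gamma_j^2/2$. Let $\nu_j\in\mathbb Z^n$ record the net signed moves of phase $j$. Then

$$\sum_j\gamma_j^2\|\nu_j\|_1\le2H,\qquad\Big\|\mu\Big(\sum_{l\le j}\gamma_l\nu_l\Big)-f\Big\|_\infty\le\gamma_j. \tag{5}$$

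For any history $h=(\nu_1,\dots,\nu_j)\in(\mathbb Z^n)^j$, define

$$\mathcal I_h=\Big\{i:\Big|\mu_i\Big(\sum_{l\le j}\gamma_l\nu_l\Big)\Big|>2\gamma_j\Big\}.$$

This set depends only on $h$. The histories $h_j$ produced by $f$ satisfy

$$\{i:|f_i|>3\gamma_j\}\subseteq\mathcal I_{h_j}\subseteq\{i:|f_i|>\gamma_j\},\qquad\sum_j\gamma_j^2|\mathcal I_{h_j}|\le\tfrac43\|f\|_2^2. \tag{6}$$

*Step 2: Weights.* Let $\lambda=\log(3n/H)$. Since $e^{-\lambda}\le1/3$,

$$\sum_{\nu\in\mathbb Z^n}e^{-\lambda\|\nu\|_1}\le(1+3e^{-\lambda})^n\le e^H.$$

Put $u_h=u+\sum_{l\le j}(\lambda\|\nu_l\|_1+2H)$. Then $\sum_he^{-u_h}\le e^{-u}\sum_{j\ge1}e^{-jH}\le e^{-u}$. By (5) and $\sum_{j\ge l}\gamma_j^2\le\frac43\gamma_l^2$,

$$\sum_j\gamma_j^2u_{h_j}\lesssim u+\lambda H. \tag{7}$$

*Step 3: Concentration.* Let $\psi_j(t)=\min\{t^2,36\gamma_j^2\}-\min\{t^2,9\gamma_j^2\}$. This function vanishes for $|t|\le3\gamma_j$, takes values in $[0,27\gamma_j^2]$, and is $12\gamma_j$-Lipschitz. For $h$ of length $j$, let

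$$Z_h=\sup_{f'\in{\rm conv}\,\mathcal D}\Big|\sum_{i\in\mathcal I_h}\epsilon_i\psi_j(f'_i)\Big|.$$

The contraction principle [18, Theorem 4.12] removes a Lipschitz function vanishing at zero from such an expected supremum, at the cost of twice its Lipschitz constant. Together with the sub-Gaussian maximal inequality, it gives

$$\mathbb EZ_h\le24\gamma_j\sqrt{2|\mathcal I_h|\log(2|\mathcal D|)}\le48\gamma_j\sqrt{|\mathcal I_h|H}.$$

Changing one sign changes $Z_h$ by at most $54\gamma_j^2$. By the bounded differences inequality and Step 2, with probability at least $1-e^{-u}$, every history satisfies

$$Z_h\le48\gamma_j\sqrt{|\mathcal I_h|}\,\big(\sqrt H+\gamma_j\sqrt{u_h}\big).$$

*Step 4: Summation.* For $|t|\le1$, we have $t^2=\min\{t^2,9\gamma_{j_0}^2\}+\sum_j\psi_j(t)$. The first term contributes at most $3\gamma_{j_0}\|f\|_1\le3\sqrt H\|f\|_2$. By (6), the others contribute at most $\sum_jZ_{h_j}$. Cauchy–Schwarz, (6) and (7) give

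$$\sum_jZ_{h_j}\lesssim\|f\|_2\sqrt{j_0H+\lambda H+u}.\qquad\blacksquare$$

**Lemma 5.** Let $\mathcal D$ be a set of at most $e^H$ functions from the grid to $[-1,1]$. With probability at least $1-3e^{-u}$, all $f\in{\rm conv}\,\mathcal D$ satisfy $\big|\|f\|_\Omega-\|f\|\big|\lesssim\Delta(u)$.

*Proof.* Draw $2n$ distinct locations $x_1,\dots,x_n,x_1',\dots,x_n'$ uniformly, together with independent signs. If $\epsilon_i=1$, put $x_i$ in $\Omega$ and $x_i'$ in $\Omega'$. Otherwise swap them. Then $(\Omega,\Omega')$ is a uniform pair of disjoint $n$-sets, and

$$n\big(\|f\|_\Omega^2-\|f\|_{\Omega'}^2\big)=\sum_i\epsilon_if(x_i)^2-\sum_i\epsilon_if(x_i')^2.$$

Apply Lemma 4 to both sums, conditionally on the locations. With probability at least $1-2e^{-u}$, the right side has absolute value $\lesssim n\Delta(u)(\|f\|_\Omega+\|f\|_{\Omega'})$ for all $f$. Hence, for an absolute $C_1$,

$$\big|\|f\|_\Omega-\|f\|_{\Omega'}\big|\le C_1\Delta(u)\quad\text{for all }f. \tag{8}$$

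Given $\Omega$ and $f$, the variable $\|f\|_{\Omega'}^2$ has mean $\|f\|_{\Omega^c}^2$ and variance at most $\|f\|_{\Omega^c}^2/n$. Thus $\mathbb E(\|f\|_{\Omega'}-\|f\|_{\Omega^c})^2\le1/n$, and these two norms are within $2/\sqrt n$ with probability at least $3/4$.

Suppose $\Omega$ admits an $f$ with $\big|\|f\|_\Omega-\|f\|_{\Omega^c}\big|>C_1\Delta(u)+2/\sqrt n$. Then (8) fails with conditional probability at least $3/4$. Such sets $\Omega$ therefore have probability at most $\frac83e^{-u}$. Finally, $\|f\|$ lies between $\|f\|_\Omega$ and $\|f\|_{\Omega^c}$. ∎

*Proof of Lemma 1.* For each bin $k$, let $\mathcal D_k$ consist of $\pm S/b$ for $S\in\mathcal G_0$ and, if $T\ne0$, of $\pm T(:,:,k)/\|T\|_\infty$. By (3), $|\mathcal D_k|\le e^H$. The $k$th slab $f_k$ of $\overline X-T$ lies in $a_k\,{\rm conv}\,\mathcal D_k$, where

$$a_k=\|T\|_\infty+b\sum_r|c_r(k)|,\qquad\Big(\frac1K\sum_ka_k^2\Big)^{1/2}\le\|T\|_\infty+B.$$

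Apply Lemma 5 to every $\mathcal D_k$ with $u=\log(3K/\delta)$. The reverse triangle inequality in $\mathbb R^K$ gives

$$\big|\|\overline X-T\|_\Omega-\|\overline X-T\|\big|\le\Big(\frac1K\sum_k(\|f_k\|_\Omega-\|f_k\|)^2\Big)^{1/2}\lesssim(B+\|T\|_\infty)\Delta(u).$$

By (4), replacing $\overline X$ with $X$ costs at most $2B/\sqrt n$. This proves (a).

For (b), repeat the argument for $\overline X-\overline{X'}$, with $a_k=b\sum_r(|c_r(k)|+|c_r'(k)|)$. The single dictionary $\pm\mathcal G_0/b$ serves every bin, so $u=\log(3/\delta)$ suffices. ∎

## Appendix B: Proof of Lemma 2

Let $t=|\Gamma|$. Restrict tensors to $\Gamma$ and view them as $t\times K$ matrices. View restricted SLFs as vectors in $\mathbb R^t$. Put $U=X^\Gamma-\widetilde X$ and $E=X_\natural-\widetilde X$. Optimality gives $\|U\|_{\rm F}^2\le2\langle E+N,U\rangle$, so

$$\|U\|_{\rm F}^2\le4\|E\|_{\rm F}^2+4\langle N,U\rangle. \tag{9}$$

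Any $m$ chi-square variables, possibly dependent and with at most $p$ degrees of freedom each, satisfy

$$\mathbb E\max_{i\le m}\chi_i^2\le2p+4\log m. \tag{10}$$

This follows from Jensen's inequality and $\mathbb Ee^{\chi_i^2/4}\le2^{p/2}$.

Write $S-S^{(0)}=\sum_{l\ge1}(S^{(l)}-S^{(l-1)})$. The $l$th increment has norm at most $3b2^{-l}$ and takes at most $e^{(2l+1)H}$ values. By (10),

$$\mathbb E\sup_{S\in\mathcal G}\|N^\top(S-S^{(0)})\|_2\le\sum_{l\ge1}3\sigma b2^{-l}\sqrt{2K+4(2l+1)H}\lesssim\sigma b\sqrt{K+H}.$$

Let $\overline U$ be $U$ with its $2R$ SLFs rounded to $\mathcal G_0$. Then

$$\|U-\overline U\|_{\rm F}\le2R\alpha b,\qquad\mathbb E|\langle N,U-\overline U\rangle|\lesssim R\alpha b\,\sigma\sqrt{K+H}. \tag{11}$$

*First bound.* Each $S\in\mathcal G_0$ has norm at most $b\sqrt t$ on $\Gamma$. By (10),

$$\mathbb E|\langle N,\overline U\rangle|\le2R\alpha\,\mathbb E\max_{S\in\mathcal G_0}\|N^\top S\|_2\lesssim R\alpha b\,\sigma\sqrt{t(K+H)}.$$

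Insert this and (11) into (9), and divide by $tK$. This proves the bound with $Bs$.

*Second bound.* The matrix $\overline U$ lies in one of at most $e^{2RH}$ fixed subspaces, each of dimension at most $2RK$. Let $Z$ be the largest norm of a projection of $N$ onto one of them. By (10), $\mathbb EZ^2\lesssim\sigma^2R(K+H)$. Also,

$$4\langle N,\overline U\rangle\le4Z(\|U\|_{\rm F}+2R\alpha b)\le\tfrac12\|U\|_{\rm F}^2+12Z^2+4(R\alpha b)^2.$$

With (9) and (11), this gives

$$\mathbb E\|U\|_{\rm F}^2\lesssim\|E\|_{\rm F}^2+\sigma^2R(K+H)+(R\alpha b)^2.$$

Dividing by $tK$ proves the bound with $Rs^2$. ∎

## Appendix C: Proof of Theorem 1

By the optimality of $X^\star$,

$$\begin{aligned}\|X^\star-X_\natural\|&\le\|N\|+\|X^\star-Y\|_\Omega+\mathsf{Gap}(Y)\\&\le\|N\|+\|\widetilde X-Y\|_\Omega+\mathsf{Gap}(Y)\\&\le\mathsf{Err}+2\|N\|+2\,\mathsf{Gap}(Y).\end{aligned}$$

Lemma 1(a) now gives (a). For (b), use

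$$\|X^\star-X_\natural\|\le\mathsf{Err}+\|X^\star-\widetilde X\|_\Omega+\mathsf{Gap}(\widetilde X).$$

Integrating the tail bound in Lemma 1(b) gives $\mathbb E\,\mathsf{Gap}(\widetilde X)^2\lesssim B^2\Delta(0)^2$. Apply Lemma 2 conditionally on $\Omega$, and note that $\mathbb E\|X_\natural-\widetilde X\|_\Omega^2=\mathsf{Err}^2$. The option $B^2$ in the minimum follows from $\|X^\star-\widetilde X\|\le2B$. ∎

## Appendix D: Proofs of Lemma 3 and Theorem 3(a)

*Proof of Lemma 3.* The eigenvalues of the Hessian of $v\mapsto\cosh\|v\|_2$ are among $\cosh\|v\|_2$ and $\sinh\|v\|_2/\|v\|_2$. Both are at most $\cosh\|v\|_2$. Hence the second derivative of $\Psi$ in any direction $(u_S)$ is at most $\max_S\|u_S\|_2^2$.

Write $\overline X=R\alpha\sum_SS\circ w_S$ with $\sum_S\|w_S\|_2\le1$, and let $\Phi(V)=\Psi(V)-\sum_S\langle v_S,w_S\rangle$. Then $\Phi(0)=\log|\mathcal G_0|$. Since $\Psi(V)\ge\max_S\|v_S\|_2-\log2$, we also have $\Phi\ge-\log2$.

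Put $e_t=F_t(x_t)-y_t$ and $d_t=F_t(x_t)-\overline X(x_t)$. By Taylor's theorem, step $t$ increases $\Phi$ by at most

$$\frac{\|e_t\|_2^2-2\langle e_t,d_t\rangle}{2(R\alpha b)^2}=\frac{\|y_t-\overline X(x_t)\|_2^2-\|d_t\|_2^2}{2KB^2}.$$

Sum over $t$ and use $\log(2|\mathcal G_0|)\le H$. ∎

*Proof of Theorem 3(a).* Let $\overline X$ be the rounding of $\widetilde X$, and put

$$\theta=\max_{t\in\mathcal T}\mathbb E\|X^{\Omega_t}-\overline X\|_{\Omega_t}^2.$$

Each $\Omega_t$ is a uniform $t$-set. Lemma 2 and (4) therefore give

$$\theta\lesssim\mathsf{Err}^2+B^2/n+\min\{Rs^2,Bs\}.$$

Condition first on $N$ and the unordered set $\Omega_t$. This fixes $X^{\Omega_t}$, while $x_t$ is uniform in $\Omega_t$. Thus

$$\mathbb E\|y_t-\overline X(x_t)\|_2^2\le K\theta. \tag{12}$$

Condition instead on $N$ and $x_1,\dots,x_{t-1}$. This fixes $F_t$, while $x_t$ is uniform outside $\Omega_{t-1}$. Since $\Omega_{t-1}\subseteq\Omega$,

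$$\frac1{IJ}\,\mathbb E\sum_{x\notin\Omega}\|F_t(x)-\overline X(x)\|_2^2\le\mathbb E\|F_t(x_t)-\overline X(x_t)\|_2^2. \tag{13}$$

By Jensen's inequality, (13), Lemma 3 and (12), the locations outside $\Omega$ contribute at most $\theta+2B^2H/|\mathcal T|$ to $\mathbb E\|\widehat X-\overline X\|^2$. The locations in $\Omega$ contribute at most $\theta$. As $|\mathcal T|\ge n/2$,

$$\mathbb E\|\widehat X-\overline X\|^2\le2\theta+4B^2H/n.$$

Moreover, $\sum_S\|\nabla_{v_S}\Psi\|_2\le1$. Every fiber of $\widehat X$ therefore has norm at most $R\alpha b$, and $\|\widehat X-\overline X\|\le2B$. Combining these two bounds with $\|\overline X-X_\natural\|\le\mathsf{Err}+B/\sqrt n$ completes the proof. ∎

## Appendix E: Neural Network Construction

Embedding a hard finite family in the range of a generator follows [19], [20]. The family used here is built from Hadamard matrices.

Let $M$ be a power of two, and let $W\in\{\pm1\}^{M\times M}$ be a Hadamard matrix whose first row is all ones. Choose $dM$ disjoint *cells* $(\ell,j)\in[d]\times[M]$, each containing $w$ locations. The cells with a given $\ell$ form a *block*. For $r\in[M]$ and $\eta\in\{-1,0,1\}^d$, define

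$$S_{r,\eta}=\frac b2(1+\eta_\ell W_{rj})\ \text{ on cell }(\ell,j),\qquad S_{r,\eta}=0\ \text{ off the cells}.$$

**Lemma 6.** Under Assumption 3, there is an integer $d$ with $H\lesssim d\le H$ and the following property. Whenever $M\le2\min\{R,n\}$ and $dMw\le IJ$, some two-layer generator satisfies Assumption 1, has outputs in $[0,b]^{I\times J}$, and has every $S_{r,\eta}$ in $\mathcal G$.

*Proof.* Put $R_0=\min\{R,n\}$ and $D'=D-1$. Let $k_0$ be the largest integer with

$$16R_0^2\,9^{k_0}\sqrt{IJ}\le Pq/b.$$

Assumption 3 gives $k_0\ge1$ and $9^{k_0}>\sqrt{IJ}$. By maximality and $R_0\le IJ/2$, we get $Pq/b\le36\cdot9^{6k_0}$. Hence $d=k_0D'$ satisfies $H\lesssim d\le H$.

Group the blocks into $D'$ regions of $k_0$ blocks each. On region $i$, the fields $S_{r,\eta}$ have at most $\Lambda=M3^{k_0}$ distinct restrictions. List them as $p_{i,1},\dots,p_{i,\Lambda}$, allowing repeats, and put $p_{i,0}=p_{i,-1}=0$. Define the output on region $i$ by clipping to $[0,b]$ the vector

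$$\sum_{l=0}^{\Lambda-1}(p_{i,l+1}-2p_{i,l}+p_{i,l-1})\,{\rm ReLU}\Big(z_i-\frac{l\,z_D}{\Lambda\sqrt{D'}}\Big).$$

The output elsewhere is zero. If $z_D=\Lambda\sqrt{D'}$ and $z_i\in[\Lambda]$, the sum equals $p_{i,z_i}$. So every $S_{r,\eta}$ is produced by an input of norm at most $q_0=\Lambda\sqrt{2D'}$.

The first layer has spectral norm at most $\sqrt{2\Lambda}$. The second is block diagonal. Its blocks have at most $IJ/D'$ rows, $\Lambda$ columns, and entries bounded by $2b$, so its norm is at most $2b\sqrt{\Lambda IJ/D'}$. Both activations are $1$-Lipschitz. After multiplying the first layer by $q_0/q$, inputs of norm at most $q$ suffice, and the product of norms is at most $4b\Lambda^2\sqrt{IJ}/q\le P$. The constraint involving $\beta$ is inactive. ∎

The following observation will also be used. If $m\le R$ and $S_r\in\mathcal G$, then

$$0\le c_r(k)\le\frac B{2mb}\ \text{ for all }r,k\quad\Longrightarrow\quad\sum_{r=1}^mS_r\circ c_r\in\mathcal X. \tag{14}$$

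Indeed, split each component equally among $\lfloor R/m\rfloor\ge R/(2m)$ emitters, and give the remaining emitters zero PSDs.

## Appendix F: Proof of Theorem 2

The idea is that Hadamard rows can combine into spikes that the sensors miss. Błasiok et al. [21] used a related effect to prove a lower bound for restricted isometries.

Let $M$ be the largest power of two not exceeding $\min\{R,\sqrt{n/H}\}$, and put

$$w=\max\Big\{1,\Big\lfloor\frac{IJ\log(2M)}{4n}\Big\rfloor\Big\}\ge\frac{IJ\log(2M)}{8n}.$$

If $w=1$, then $dMw\le n$. Otherwise $\log(2M)\le M$ gives $dMw\le IJ/4$. In both cases Lemma 6 applies.

Call a cell *empty* if it contains no sensor, and let $p$ be the probability of this. If $w=1$, then $p\ge1/2$. Otherwise,

$$p=\prod_{i=0}^{n-1}\Big(1-\frac w{IJ-i}\Big)\ge\Big(1-\frac{2w}{IJ}\Big)^n\ge e^{-4wn/(IJ)}\ge\frac1{2M}.$$

The product formula also shows that two given cells are both empty with probability at most $p^2$. So the number of empty cells in a block has mean $\mu\ge1/2$ and second moment at most $\mu+\mu^2$. By Cauchy–Schwarz, the block contains an empty cell with probability at least $\mu/(1+\mu)\ge1/3$.

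Put $c=\frac B{2Mb}\mathbf 1$ and $X_\natural=\sum_{r=1}^MS_{r,0}\circ c$. In each block $\ell$ that has an empty cell, choose one, say $(\ell,j_\ell)$, and set $\eta^{(r)}_\ell=W_{rj_\ell}$. In the other blocks, set $\eta_\ell^{(r)}=0$. Let $X'=\sum_rS_{r,\eta^{(r)}}\circ c$. Both maps lie in $\mathcal X$ by (14).

The columns of $W$ are orthogonal, so $X'-X_\natural$ equals $B/4$ on the chosen cells and zero elsewhere. Hence $X'$ fits the data exactly and solves (1). Its error satisfies

$$\mathbb E\|X'-X_\natural\|^2\ge\frac d3\cdot\frac w{IJ}\cdot\frac{B^2}{16}\gtrsim\frac{B^2H\log(2M)}n.$$

Finally, $(2M)^3\ge2\min\{R,n/H\}$. ∎

## Appendix G: Proof of Theorem 3(b)

Two constructions are given. The generator is taken from whichever yields the larger bound.

*Sampling term.* Apply Lemma 6 with $M=1$ and $w=\lfloor IJ/(2n)\rfloor\ge IJ/(4n)$. Let $X_\natural=S_{1,\eta}\circ\frac B{2b}\mathbf 1$, with $\eta$ uniform on $\{\pm1\}^d$. The cells independently take the values $0$ and $B/2$.

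Each cell is empty with probability at least $1-nw/(IJ)\ge1/2$. When it is empty, the data are independent of its value, which has variance $B^2/16$. Every estimator therefore has average risk at least

$$\frac12\cdot\frac{dw}{IJ}\cdot\frac{B^2}{16}\gtrsim\frac{B^2H}n. \tag{15}$$

*Noise term.* Let $\sigma>0$, and let $m$ be the largest power of two with

$$m\le\min\big\{R,\ \max\{1,B/s\},\ n/H\big\}.$$

Apply Lemma 6 with $M=2m$ and $w=\lfloor IJ/(dM)\rfloor$. This is allowed because $dM\le2n\le IJ$. The cells cover a fraction $\rho\in[1/2,1]$ of the grid. Put

$$Q=\max\{d,K\}\asymp K+H,\qquad\tau^2=\min\Big\{\frac{B^2}{4m^2},\frac{\sigma^2Q}{nK}\Big\}.$$

For $\omega=(\omega_2,\dots,\omega_{m+1})$ with $\omega_r\in\{0,1\}^Q$, define

$$X_\omega=\begin{cases}\displaystyle\sum_{r=2}^{m+1}S_{r,\,2\omega_r-\mathbf 1}\circ\frac\tau b\mathbf 1,&d\ge K,\\[3mm]\displaystyle\sum_{r=2}^{m+1}S_{r,\mathbf 1}\circ\frac\tau b\,\omega_r,&d<K.\end{cases}$$

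These maps lie in $\mathcal X$ by (14). Index the $mQ$ bits by $i$, and write $X_\omega=X_0+\sum_i\omega(i)T_i$.

- If $d\ge K$, then $T_i$ equals $\tau W_{rj}$ on one block, in every bin. These tensors are orthogonal, and $\|T_i\|^2=\rho\tau^2/Q$. Let $U_i=T_i/\|T_i\|$.
- If $d<K$, then $T_i$ equals $\frac\tau2(1+W_{rj})$ on all cells, in one bin, and $\|T_i\|^2=\rho\tau^2/(2Q)$. Let $U_i$ be the unit tensor proportional to $W_{rj}$ on all cells in that bin.

Use the inner product associated with $\|\cdot\|$. In both cases the $U_i$ are orthonormal, and $\langle T_i,U_{i'}\rangle=\kappa\,\mathbb 1\{i=i'\}$ with $\kappa^2\ge\tau^2/(8Q)$. In the second case this uses that rows $2,\dots,m+1$ of $W$ sum to zero. Bessel's inequality gives

$$\|\check X-X_\omega\|^2\ge\sum_i\big(\langle\check X-X_0,U_i\rangle-\kappa\,\omega(i)\big)^2.$$

Now apply Assouad's argument [22]. The data distributions for two vectors $\omega$ that differ only in bit $i$ have Kullback–Leibler divergence $nK\|T_i\|^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\omega$, every test of bit $i$ therefore errs with probability at least $1/4$.

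Consider the test that compares $\langle\check X-X_0,U_i\rangle$ with $\kappa/2$. Each of its errors contributes at least $\kappa^2/4$ to the sum above. The average risk is thus at least

$$\frac{mQ\kappa^2}{16}\ge\frac{m\tau^2}{128}\gtrsim\min\Big\{\frac{B^2}m,\ ms^2\Big\}. \tag{16}$$

Three cases remain.

1. If $s\ge B$, then $m=1$, and (16) is of order $B^2$.
2. If $s<B$ and $\min\{R,B/s\}\le n/H$, then $\frac12\min\{R,B/s\}<m\le B/s$. So (16) is of order $\min\{Rs^2,Bs\}$.
3. Otherwise $B/s>n/H$. Then $Bs<B^2H/n$, and (15) already dominates the noise term.

In every case, the larger of (15) and (16) is $\gtrsim\mathfrak r$. ∎

## References

[1] S. Shrestha, X. Fu, and M. Hong, "Deep spectrum cartography: Completing radio map tensors using learned neural models," *IEEE Trans. Signal Process.*, vol. 70, 2022; arXiv:2105.00177.

[2] G. Zhang, X. Fu, J. Wang, X.-L. Zhao, and M. Hong, "Spectrum cartography via coupled block-term tensor decomposition," *IEEE Trans. Signal Process.*, vol. 68, 2020.

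[3] S. Timilsina, S. Shrestha, and X. Fu, "Quantized radio map estimation using tensor and deep generative models," arXiv:2303.01770.

[4] S. Timilsina, S. Shrestha, L. Cheng, and X. Fu, "Domain-factored untrained deep prior for spectrum cartography," arXiv:2501.14116.

[5] L. Xu, R. Shrestha, and X. Fu, "Completing radio map tensors via factor diffusion posterior sampling," arXiv:2610.15980.

[6] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Inf. Comput.*, 1997.

[7] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," *Proc. NIPS*, 2010.

[8] A. B. Tsybakov, "Optimal rates of aggregation," *Proc. COLT*, 2003.

[9] P. Rigollet and A. B. Tsybakov, "Exponential screening and optimal rates of sparse estimation," *Ann. Statist.*, 2011.

[10] K. Lounici, M. Pontil, S. van de Geer, and A. B. Tsybakov, "Oracle inequalities and optimal inference under group sparsity," *Ann. Statist.*, 2011.

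[11] Z. Wang, S. Paterlini, F. Gao, and Y. Yang, "Adaptive minimax estimation over sparse $\ell_q$-hulls," arXiv:1108.1961.

[12] J. Kivinen, M. K. Warmuth, and B. Hassibi, "The $p$-norm generalization of the LMS algorithm for adaptive filtering," *IEEE Trans. Signal Process.*, 2006.

[13] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[14] J. Bourgain, "An improved estimate in the restricted isometry problem," in *Geometric Aspects of Functional Analysis*, Springer, 2014.

[15] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," arXiv:1507.01768.

[16] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," arXiv:2005.06994.

[17] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568.

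[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[19] Z. Liu and J. Scarlett, "Information-theoretic lower bounds for compressive sensing with generative models," arXiv:1908.10744.

[20] A. Kamath, S. Karmalkar, and E. Price, "Lower bounds for compressed sensing with generative models," arXiv:1912.02938.

[21] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Hadamard matrices," *Proc. FOCS*, 2019.

[22] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
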